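\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{hyp}[theo]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pP}{\mathbb P}
\newcommand{\bS}{\mathbb S}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bv}{{\bm v}}
\newcommand{\be}{{\bm e}}
\newcommand{\bB}{{\bm B}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
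\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}

\title[A universal penalty for rank-one matrix estimation]{A universal penalty for rank-one matrix estimation with unknown bounded prior and unknown smooth channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct one explicit penalty, a Laplace transform of Gaussian order statistics, for which the penalized rank-one fit of a spiked Wigner matrix asymptotically attains the Bayes-optimal error for every non-degenerate bounded i.i.d.\ prior and every signal-to-noise ratio, first-order transition points excepted. The penalty involves neither the prior nor the signal-to-noise ratio. A variant that sees only the ranks of the entries does the same for every channel that is smooth in $L^2$ and has positive Fisher information, with the signal measured in the unit set by this information. We also show that a coercive penalty with the same optimality in Gaussian noise must agree with ours, up to a constant, at the informative estimates it returns. The estimators are global maximizers, and no efficient algorithm is claimed.
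\end{abstract}

\maketitle

\section{Introduction}

Suppose that the numbers $w_{ij}=x_i^0x_j^0/\sqrt N$ are sent independently through a noisy channel $\pP_\out(\cdot\mid w)$, and that $\bx^0\in\R^N$ has to be reconstructed from the outputs $Y_{ij}$. Sparse PCA, synchronization and dense community detection all take this form. If the $x_i^0$ are i.i.d.\ with a known law $\pP_0$ and the channel is known, the best estimator is the posterior mean, and its error is given by a replica symmetric formula \cite{DAM,KXZ,BDM,LM,EK}.

In practice neither the prior nor the channel is known. Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ} determined what happens to a statistician who commits to a wrong product prior and a wrong likelihood. The posterior becomes a spin glass, and its overlap with the signal obeys a large deviation principle governed by a Parisi formula. Their theorem computes the price of a given mismatch. Here we ask whether this price has to be paid. Is there one model, wrong by design, whose maximum a posteriori estimator is as accurate as the true posterior mean, whatever the true prior and noise are?

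We show that such a model exists once product priors are replaced by permutation invariant ones. Let $\|\bx\|^2=\frac1N\sum_ix_i^2$, let $x_{(1)}\le\dots\le x_{(N)}$ be the sorted coordinates of $\bx$, and let $\bz$ be a standard Gaussian vector. The penalty is
\begin{equation}\label{eq:U}
U_N(\bx)=\frac1N\log\E\exp\Big(\|\bx\|\sum_{i=1}^Nx_{(i)}z_{(i)}\Big)-\frac{\|\bx\|^4}4 .
\end{equation}
Our results assume that the signal is bounded, that its empirical law converges at a polynomial rate to a non-degenerate limit, as it does for an i.i.d.\ signal, and that the model is not at a first-order phase transition.

\begin{itemize}
\item Theorem~\ref{thm:gauss} treats Gaussian noise. We maximize $\bx^\top Y\bx/(2N^{3/2})-U_N(\bx)$ over $\R^N$, and return $0$ if the maximum is at most $1/\log N$. This estimator attains the Bayes error. The maximal value converges to the Bayes-optimal free energy. Whenever recovery is possible, every near-maximizer is Bayes-optimal, so optimality can be recognized by a criterion in which the prior does not appear.
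\item Theorem~\ref{thm:rank} removes the knowledge of the noise. An estimator with the same penalty, which uses only the ranks of the $Y_{ij}$, attains the Bayes error for every channel that is smooth in $L^2$ and has positive Fisher information. The channel may be discrete or non-additive, and its law in the absence of signal is unknown as well. Only the overall scale of the signal, which is not identifiable, is left undetermined.
\item Theorem~\ref{thm:unique} shows that \eqref{eq:U} is forced. Suppose a coercive penalty is Bayes-optimal for a prior that allows recovery, and for the weaker signals of the same shape. Then at its own output it equals $U_N$, up to a constant independent of the prior.
\end{itemize}

The literature on mismatched inference mostly evaluates a given model. Besides \cite{GKKZ}, this includes Gaussian and Rademacher postulated priors \cite{PM,CCM}, structured noise \cite{BHMS} and pseudo-likelihoods \cite{GJK}. Large deviations with general Mattis interactions are treated in \cite{CI}, and universality for tensors in \cite{ZR}.

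Three lines of work are closer to our question. First, for the Rademacher prior at a known signal-to-noise ratio, the Bayes estimator is a global optimizer of the TAP free energy when the signal is strong \cite{FMM}, and a local optimizer everywhere above the threshold \cite{CFM}. Our objective can be read as a TAP free energy from which the prior has been optimized out. Second, empirical Bayes PCA \cite{ZSF} learns the prior in a rectangular Gaussian model and efficiently matches message passing with the true prior. It starts from an informative singular vector, so it does not reach below the spectral threshold. Third, entrywise transformations followed by spectral methods handle non-Gaussian additive noise \cite{PWBM}, also of unknown density \cite{MRY}, but they do not use the shape of the prior.

One would expect some adaptive rule to result from averaging posteriors over a rich family of models. The content of our theorems is that a single explicit optimization over vectors suffices, and that its solution is the posterior mean, not a posterior sample. For scalar Gaussian denoising there are precedents. Posterior means are penalized least squares estimators \cite{Gri}, and they can be matched without knowing the prior \cite{JZ}, for instance under a monotonicity constraint \cite{KM}. The expectation in \eqref{eq:U} is, up to normalization, the Wills functional of a permutation orbit \cite{Vit}, whose role in universal coding is developed in \cite{Mou}.

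The main difficulty is that our objective is a spin glass at zero temperature, far from the Nishimori line. Its maximal value determines the overlap of a maximizer with the signal, but not the norm of that maximizer. A near-maximizer could in principle be the posterior mean plus a macroscopic vector of fitted noise. We exclude this by analyzing the case of equality in Guerra's one-step replica symmetry breaking bound \cite{Gue}. Such a vector would force the replica symmetric potential of the true prior to have a second global maximum.

Section~\ref{sec:setting} contains the statements. Section~\ref{sec:univ} reduces general channels to Gaussian noise. Sections~\ref{sec:upper} and~\ref{sec:lower} bound the maximal value from above and below, and Sections~\ref{sec:gauss} and~\ref{sec:rank} prove the main theorems.

\section{Setting and main theorems}\label{sec:setting}

We write $\bx\cdot\by=\sum_ix_iy_i$ and $\|\bx\|^2=\bx\cdot\bx/N$. The empirical measure of $\bx$ is $\hat\mu_\bx$, its increasing rearrangement is $\bx^\up$, and $\cW_2$ is the quadratic Wasserstein distance. The order parameters and the loss are
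\begin{gather*}
S(\bx)=\|\bx\|^2,\qquad M(\bx)=\frac{\bx\cdot\bx^0}N,\qquad A(\bx)=\frac1N\sum_ix_i,\\
\cL(\bx)=\frac1{N^2}\big\|\bx\bx^\top-\bx^0\bx^{0\top}\big\|_F^2=S^2-2M^2+\|\bx^0\|^4 .
\end{gather*}
The letter $c$ denotes positive constants that do not depend on $N$ and may change from line to line. The notation $\tilde O$ hides powers of $\log N$, and $N$ is always large.

\begin{hyp}[Signal]\label{hyp:signal}
$\pP_0$ is a probability measure on $[-C,C]$ and is not a point mass. The vectors $\bx^0\in[-C,C]^N$ are deterministic, and $\cW_2(\hat\mu_{\bx^0},\pP_0)=O(N^{-\kappa})$ for some $\kappa>0$.
\end{hyp}

We speak of a \emph{random signal} when the $x_i^0$ are i.i.d.\ with law $\pP_0$. Since $\cW_2^2$ is at most $4C^2$ times the Kolmogorov distance, the Dvoretzky--Kiefer--Wolfowitz inequality then gives
\begin{equation}\label{eq:dkw}
\pP\big(\cW_2(\hat\mu_{\bx^0},\pP_0)>N^{-1/5}\big)\le2e^{-cN^{1/5}},
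\end{equation}
so a random signal satisfies Hypothesis~\ref{hyp:signal} almost surely.

Let $\mu$ and $\rho$ be the mean and second moment of $\pP_0$. For $t\ge0$ and independent $x^0\sim\pP_0$ and $z\sim N(0,1)$, set
\[
y_t=tx^0+\sqrt tz,\qquad\ell_t(y)=\log\int e^{xy-tx^2/2}\,d\pP_0(x),\qquad\psi(t)=\E\ell_t(y_t).
\]
The law $\pi_t$ of $y_t$ has density $e^{\ell_t}$ with respect to $N(0,t)$. Moreover $\ell_t'(y_t)=\E[x^0\mid y_t]$ and $2\psi'(t)=\E\ell_t'(y_t)^2$. The replica symmetric potential is $\varphi(t)=\psi(t)-t^2/4$. The signal-to-noise ratio is absorbed in the scale of $\pP_0$.

\begin{hyp}[No first-order transition]\label{hyp:unique}
$\varphi$ has a unique maximizer $q$ on $[0,\infty)$.
\end{hyp}

This holds for all but countably many dilations of any given prior \cite[Theorem 1]{LM}. The \emph{Gaussian model} is
\begin{equation}\label{eq:gauss}
Y=\frac{\bx^0\bx^{0\top}}{\sqrt N}+W,
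\end{equation}
where $W$ is symmetric, with independent $W_{ij}\sim N(0,1)$ for $i<j$ and $W_{ii}\sim N(0,2)$. In the \emph{general model} the $Y_{ij}\sim\pP_\out(\cdot\mid w_{ij})$, $i<j$, are independent real random variables.

\begin{hyp}[Smooth channel]\label{hyp:channel}
For small $w$, the law $\pP_\out(\cdot\mid w)$ has a density $p_w$ with respect to $\pP_\out(\cdot\mid0)$. There are $\kappa>0$ and a function $\dot p$ such that $\|p_w-1-w\dot p\|_{L^2}=O(|w|^{1+\kappa})$ and $\|\dot p\|_{L^2}=1$, the norms being those of $L^2(\pP_\out(\cdot\mid0))$.
\end{hyp}

The last condition is a choice of unit. If the Fisher information is $J=\|\dot p\|_{L^2}^2>0$, our statements apply to the signal $J^{1/4}\bx^0$. When the channel is unknown, the factor $J^{1/4}$ cannot be identified from the data.

We use the following known facts about the Bayes-optimal problem.

\begin{theo}[{\cite[Section 3.2]{EK}, \cite[Theorems 1 and 2]{LM}}]\label{thm:known}
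Consider \eqref{eq:gauss} with a random bounded signal, and observe only the entries above the diagonal.
\begin{enumerate}
\item[(a)] The relative entropy of these entries with respect to those of $W$ is at most $N\sup\varphi+O(\sqrt N\log N)$.
\item[(b)] If $\bx^0\bx^{0\top}$ is multiplied by $\sqrt\lambda$, the mutual information between signal and data, divided by $N$, converges to $i(\lambda)=\lambda\rho^2/4-\sup_t\{\psi(t)-t^2/(4\lambda)\}$.
\item[(c)] Under Hypothesis~\ref{hyp:unique}, two independent posterior samples satisfy $(\bx^1\cdot\bx^2/N)^2\to q^2$ in $L^2$.
\end{enumerate}
\end{theo}

\subsection{Main results}

In the Gaussian model let
\[
\cF_N(\bx)=\frac{\bx^\top Y\bx}{2N^{3/2}}-U_N(\bx)=\frac{H_N(\bx)}N+\frac{M^2}2-U_N(\bx),\qquad H_N(\bx)=\frac{\bx^\top W\bx}{2\sqrt N}.
\]
Let $\hat\bx$ be a measurable maximizer of $\cF_N$ on $\R^N$ if $\max\cF_N>1/\log N$, and let $\hat\bx=0$ otherwise.

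\begin{theo}[Unknown prior]\label{thm:gauss}
In the Gaussian model, assume Hypotheses~\ref{hyp:signal} and~\ref{hyp:unique}. Almost surely the following hold.
\begin{enumerate}
\item[(i)] $\max\cF_N\to\varphi(q)$.
\item[(ii)] If $q>0$, every sequence with $\cF_N(\bx_N)\to\varphi(q)$ satisfies $S(\bx_N)\to q$ and $|M(\bx_N)|\to q$. If signs are chosen so that $M(\bx_N)\ge0$, then $\hat\mu_{\bx_N}$ converges in $\cW_2$ to the law of $\E[x^0\mid y_q]$.
\end{enumerate}
Furthermore $\cL(\hat\bx)\to\rho^2-q^2$, almost surely and in mean.
\end{theo}

For the general model put $n=\binom N2$ and $d=\lfloor\log N\rfloor$. Rank the $n$ observations in increasing order, breaking ties uniformly at random. Sort them into $d$ groups by setting $k(i,j)=\lceil d\,\mathrm{rank}(Y_{ij})/n\rceil$. Let
\[
\cQ_N=[-\log N,\log N]^N,\qquad\bS=\Big\{g\in\R^d:\sum_kg_k=0,\ \sum_kg_k^2=d\Big\},
\]
and define on $\cQ_N\times\bS$ the objective
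\begin{equation}\label{eq:R}
\cR_N(\bx,g)=\frac1{N^{3/2}}\sum_{i<j}g_{k(i,j)}\,x_ix_j+\frac{A(\bx)^4}4-U_N(\bx).
\end{equation}
The term $A^4/4$ compensates for the overall mean of the data, which ranks do not record. Let $(\tilde\bx,\tilde g)$ be a measurable maximizer of $\cR_N$, and reset $\tilde\bx$ to $0$ if $\max\cR_N\le1/\log N$.

\begin{theo}[Unknown prior and noise]\label{thm:rank}
In the general model, assume Hypotheses~\ref{hyp:signal}, \ref{hyp:unique} and~\ref{hyp:channel}. Then $S(\tilde\bx)\to q$ and $|M(\tilde\bx)|\to q$ almost surely, and
\[
\cL(\tilde\bx)\longrightarrow\rho^2-q^2\qquad\text{almost surely and in mean.}
\]
If $q>0$, the step function equal to $\tilde g_k$ on $(\frac{k-1}d,\frac kd]$ converges almost surely in $L^2[0,1]$ to $\dot p\circ F^{-1}$, where $F^{-1}$ is the quantile function of $\pP_\out(\cdot\mid0)$.
\end{theo}

The limit $\rho^2-q^2$ is the error of a statistician who knows both the prior and the channel.

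\begin{coro}[Bayes optimality]\label{cor:bayes}
Let the signal be random, with $\pP_0$ as in Hypotheses~\ref{hyp:signal} and~\ref{hyp:unique}. In the Gaussian model,
\[
\frac1{N^2}\E\big\|\hat\bx\hat\bx^\top-\E[\bx^0\bx^{0\top}\mid Y]\big\|_F^2\longrightarrow0 .
\]
Under Hypothesis~\ref{hyp:channel}, the same holds for $\tilde\bx$ in the general model.
\end{coro}

Now consider other penalties. Let $V_N:\R^N\to\R\cup\{\infty\}$ be deterministic and lower semicontinuous, with $V_N(0)=0$ and $V_N\ge c_0S^2-1/c_0$ for some $c_0>0$. In the Gaussian model let $\bx^V$ be a measurable maximizer of $\bx^\top Y\bx/(2N^{3/2})-V_N(\bx)$. We call $V$ \emph{optimal for} $\pP_0$ if $\E\cL(\bx^V)\to\rho^2-q^2$ for the random signal. Our estimator $\hat\bx$ corresponds to $V_N=U_N+\mathbf 1_{\bx\ne0}/\log N$.

\begin{theo}[Necessity of the penalty]\label{thm:unique}
Let $\pP_0$ be as in Hypotheses~\ref{hyp:signal} and~\ref{hyp:unique}, with $q>0$. Suppose $V$ is optimal for $\pP_0$ and, for almost every $t\in(0,1)$, for the law of $\sqrt tx^0$. Then for the random signal with prior $\pP_0$,
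\[
U_N(\bx^V)-V_N(\bx^V)-v_N\longrightarrow0\quad\text{in probability},
\]
where $v_N=\E\max(H_N/N-V_N)$ does not depend on $\pP_0$.
\end{theo}

\subsection{Examples}

\subsubsection{Synchronization}
For the uniform prior on two points $\pm a$, Hypothesis~\ref{hyp:unique} holds for every $a>0$, and $q>0$ exactly when $a>1$ \cite{DAM,LM}. The Bayes estimator is thus asymptotically a global maximizer of $\cF_N$ all the way down to the threshold.

\subsubsection{Sparse PCA}
For the sparse Rademacher prior with density below about $0.09$, there is a range of signal strengths in which $q>0$ while the top eigenvector is uninformative \cite[Section 2.3]{LM}. Our estimators are optimal there without knowing that the signal is sparse. Recovery in this range is conjectured to be computationally hard, so $\cF_N$ should not be expected to be easy to maximize in general.

\subsubsection{Dense community detection}
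For $Y_{ij}\sim\mathrm{Bernoulli}(p+w_{ij})$ with an unknown $p\in(0,1)$, the channel is smooth with $J=1/(p(1-p))$. A two-point prior gives two communities of arbitrary proportions, or a planted dense subgraph.

\subsubsection{Heavy tails and non-additive noise}
Additive Laplace and Cauchy noise are smooth channels. So is $Y_{ij}\sim N(0,1+w_{ij})$, for which the least squares likelihood has $\beta_{SNR}=0$ in the notation of \cite{GKKZ}. The objective \eqref{eq:R} is the same in all these cases.

\subsection{Outline of the proof}
The penalty is chosen so that, under pure noise, the maximum of $e^{N\cF_N}$ over a permutation orbit has expectation at most one. There are effectively only $e^{o(N)}$ orbits, so $\max\cF_N$ cannot exceed the relative entropy per coordinate of the data, whatever the prior is. A cavity computation shows that the true posterior mean achieves this bound. The upper bound holds for all signal strengths while the objective stays the same, and differentiating it identifies $|M|$ at near-maximizers. The rigidity result, Proposition~\ref{prop:rigid}, then identifies $S$. For general channels, ranking reduces the data to a Gaussian matrix whose mean has been erased and whose sign is unknown. We recover both by also differentiating in the mean of the prior.

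\section{Universality}\label{sec:univ}

We first check that no estimator beats $\rho^2-q^2$. This is the channel universality of \cite{KXZ}, which we prove under our hypothesis.

\begin{lem}[The Bayes error]\label{lem:mmse}
Let the signal be random and assume Hypothesis~\ref{hyp:unique}. In the Gaussian model, and in the general model under Hypothesis~\ref{hyp:channel},
\[
\liminf_{N\to\infty}\mathrm{MMSE}_N\ge\rho^2-q^2,\qquad\text{where }\mathrm{MMSE}_N=\frac1{N^2}\sum_{i,j}\E\Var(x_i^0x_j^0\mid Y).
\]
\end{lem}

\begin{proof}
Add the observations $Y'_{ij}=\sqrt\eps w_{ij}+W'_{ij}$, $i<j$, with independent standard Gaussian noise. Let $I_N(\eps)$ be the mutual information between $\bx^0$ and $(Y,Y')$. The pair $(Y_{ij},Y'_{ij})$ has a law $P_w$ whose density with respect to $P_0$ is $1+w(\dot p(y)+\sqrt\eps y')+o(w)$ in $L^2$.

The function $(1+u)\log(1+u)-u$ lies between $0$ and $u^2$ and is equivalent to $u^2/2$ at $0$. By uniform integrability, the information that the pair carries about a random $w$ with $|w|\le C^2/\sqrt N$ is therefore
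\[
\E\,\KL(P_w\,\|\,P_0)-\KL(\E P_w\,\|\,P_0)=\frac{1+\eps}2\Var(w)+o(1/N),
\]
uniformly in the law of $w$. Apply this conditionally on all other observations. By the chain rule, replacing one pair by a Gaussian observation of $\sqrt{1+\eps}\,w_{ij}$ changes $I_N(\eps)$ by $o(1/N)$. In the Gaussian model, deleting a diagonal entry changes it by $O(1/N)$. Theorem~\ref{thm:known}(b) now gives $I_N(\eps)/N\to i(1+\eps)$ for every $\eps\ge0$.

The capacity bound for Gaussian channels yields
\[
I_N(\eps)-I_N(0)\le\frac\eps2\sum_{i<j}\E\Var(w_{ij}\mid Y)\le\frac{\eps N}4\,\mathrm{MMSE}_N .
\]
Let $N\to\infty$ and then $\eps\to0$. By Hypothesis~\ref{hyp:unique} and the envelope theorem, $i'(1)=(\rho^2-q^2)/4$.
\end{proof}

We turn to the objective \eqref{eq:R}. Let $F$ be the distribution function of $\pP_\out(\cdot\mid0)$. Replacing $Y_{ij}$ by a uniform point of $[F(Y_{ij}-),F(Y_{ij})]$ does not change the law of the ranks. We may thus assume that $\pP_\out(\cdot\mid0)$ is uniform on $[0,1]$, with $p_w$ and $\dot p$ replaced by their compositions with $F^{-1}$.

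Let $\bar p$ and $\bar w$ be the averages of $p_{w_{ij}}$ and $w_{ij}$ over $i<j$. Choose deterministic points $0=u_0<\dots<u_d=1$ with $\int_0^{u_k}\bar p=k/d$. Since $\|\bar p-1\|_{L^2}=O(N^{-1/2})$, we have $u_k=k/d+O(N^{-1/2})$. We identify $g\in\bS$ with the function equal to $g_k$ on the cell $(u_{k-1},u_k]$, so that
\begin{equation}\label{eq:g}
\int g\bar p=0,\qquad\int g^2\bar p=1,\qquad|g|\le\sqrt d,\qquad\int g^2=1+\tilde O(N^{-1/2}).
\end{equation}
The effective signal strength is $\lambda_g=\int g\dot p$. It satisfies
\begin{equation}\label{eq:lambda}
\max_{g\in\bS}|\lambda_g|\le1+\tilde O(N^{-1/2}),\qquad\max_{g\in\bS}\lambda_g\to1 .
\end{equation}
The first claim is the Cauchy--Schwarz inequality. For the second, average $\dot p$ over each cell. The resulting step function has integral zero, is $O(\sqrt d)$, and converges to $\dot p$ in $L^2$. Centering and normalizing it under $\bar p$ changes it by $o(1)$ in $L^2$.

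The Gaussian objective to be compared with $\cR_N$ is
\begin{equation}\label{eq:G}
\cG_N^\lambda(\bx)=\frac{H_N(\bx)}N+\frac\lambda2\big(M^2-\mu^2A^2\big)+\frac{A^4}4-U_N(\bx).
\end{equation}
We write $e_N(\lambda,T)=\E_W\max_T\cG_N^\lambda$. The next result is a zero temperature analogue, for ranks, of the universality of constrained free energies in \cite{GKKZ}.

\begin{prop}[Universality of constrained maxima]\label{prop:univ}
Assume Hypotheses~\ref{hyp:signal} and~\ref{hyp:channel}. For every deterministic non-empty compact set $T\subset\cQ_N$, with probability at least $1-e^{-N^c}$,
\[
\max_{g\in\bS}\Big|\max_{\bx\in T}\cR_N(\bx,g)-e_N(\lambda_g,T)\Big|\le N^{-c}.
\]
\end{prop}

\begin{proof}
\emph{Removing the ranks.} The number of observations in $[0,u_k]$ has mean $kn/d$. By Hoeffding's inequality it is within $N^{5/4}$ of this mean for all $k$, outside an event of probability $2de^{-4\sqrt N}$. In that case $g_{k(i,j)}=g(Y_{ij})$ for all but $\tilde O(N^{5/4})$ pairs. We may therefore use $g(Y_{ij})$ in \eqref{eq:R}, at a uniform cost $\tilde O(N^{-1/4})$.

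\emph{Concentration.} After this replacement, one observation affects the maximum over $T$ by $\tilde O(N^{-3/2})$. By the bounded differences inequality, for fixed $g$ the maximum is within $N^{-1/4}$ of its mean, except with probability $e^{-N^{1/3}}$. The set $\bS$ has a $1/N$-net in the supremum norm with $e^{O(\log^2N)}$ points, and passing to this net costs $\tilde O(N^{-1/2})$. It remains to compare the means, uniformly in $g$.

\emph{The drift.} By \eqref{eq:g} and Hypothesis~\ref{hyp:channel},
\[
\E g(Y_{ij})=\int g\,(p_{w_{ij}}-\bar p)=\lambda_g(w_{ij}-\bar w)+O(N^{-1/2-c}).
\]
Also $\sqrt N\bar w=\mu^2+O(N^{-c})$ by Hypothesis~\ref{hyp:signal}. Hence, uniformly on $\cQ_N$,
\[
N^{-3/2}\sum_{i<j}\E g(Y_{ij})\,x_ix_j=\frac{\lambda_g}2(M^2-\mu^2A^2)+O(N^{-c}).
\]

\emph{The fluctuations.} The variables $\eta_{ij}=g(Y_{ij})-\E g(Y_{ij})$ are independent, centered and $\tilde O(1)$, with variance $1+\tilde O(N^{-1/2})$. Let $u=\cG_N^{\lambda_g}-H_N/N$, a deterministic continuous function. Cover $\cQ_N$ by closed boxes of side $1/N$. In each box that meets $T$, keep a point of $T$ that maximizes $u$ there. The resulting set $T'$ has $e^{O(N\log N)}$ points. Put
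\[
\Lambda(\eta)=\frac1{\beta N}\log\sum_{\bx\in T'}\exp\Big(\frac\beta{\sqrt N}\sum_{i<j}\eta_{ij}x_ix_j+\beta Nu(\bx)\Big).
\]
For both $\eta$ and $W$, the mean of $\Lambda$ is within $\tilde O(1/\beta+N^{-1/2})$ of the mean of the corresponding maximum over $T$. For $r=2,3$ we have $|\partial_{\eta_{ij}}^r\Lambda|=\tilde O(\beta^{r-1}N^{-1-r/2})$. Replace the $\eta_{ij}$ by the $W_{ij}$ one at a time and use Taylor's formula, as in \cite{Cha}. This gives
\[
|\E\Lambda(\eta)-\E\Lambda(W)|=\tilde O\big((\beta+\beta^2)N^{-1/2}\big).
\]
Take $\beta=N^{1/6}$. Finally, the diagonal of $W$ contributes $\tilde O(N^{-1/2})$ to $e_N$.
\end{proof}

\section{Upper bound}\label{sec:upper}

Let $\cO(\bv)$ be the orbit of $\bv$ under permutations of the coordinates, and set
\[
h_\bv(\by)=\max_{\bx\in\cO(\bv)}\bx\cdot\by=\bv^\up\cdot\by^\up,\qquad K_N(\bv)=\frac1N\log\E e^{h_\bv(\bz)} .
\]
Thus $U_N(\bx)=K_N(\sqrt S\bx)-S^2/4$.

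\begin{lem}[Regularity of the penalty]\label{lem:U}
$K_N$ and $U_N$ are even and permutation invariant, and $U_N\ge S^2/4$. On $\{\|\bx\|\le r\}$ both are $c(1+r)^3$-Lipschitz for $\|\cdot\|$.
\end{lem}

\begin{proof}
The symmetries are clear. The function $K_N$ is convex because $\bv\mapsto h_\bv(\bz)$ is. From $\bv\cdot\bz\le h_\bv(\bz)\le N\|\bv\|\|\bz\|$ and Gaussian concentration of the norm, we get $\|\bv\|^2/2\le K_N(\bv)\le\|\bv\|+\|\bv\|^2/2$. The lower bound gives $U_N\ge S^2/4$. A convex function obeying both bounds is $c(1+r)$-Lipschitz on the ball of radius $r$, and the claim for $U_N$ follows by composition.
\end{proof}

In particular
\begin{equation}\label{eq:coercive}
\cF_N(0)=0,\qquad\cF_N\le\frac{\|Y\|_\op}{2\sqrt N}\,S-\frac{S^2}4 .
\end{equation}
The sequence $\|Y\|_\op/\sqrt N$ is bounded almost surely and in every $L^p$. So maximizers exist, near-maximizers have bounded norm, and $\cF_N$ is Lipschitz on bounded sets uniformly in $N$.

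We work in the ball $\cD_N=\{\|\bx\|\le\log N\}$, which contains $\cQ_N$. With $\delta=N^{-1/4}$, round each coordinate towards zero to the grid $\{0\}\cup\{\pm\delta(1+\delta)^j:j\ge0\}$. This moves each point of $\cD_N$ by $\tilde O(N^{-1/4})$ and uses $O(N^{1/4}\log N)$ grid values. An orbit is determined by the multiplicities of these values. Hence the set $\cN_N\subset\cD_N$ of rounded vectors satisfies
\begin{equation}\label{eq:net}
\log\#\{\text{orbits in }\cN_N\}=\tilde O(N^{1/4}).
\end{equation}

For a polynomial $f$ in $(A,M)$ and a non-empty closed permutation invariant set $T\subset\cD_N$, define
\[
G_N(f,T)=\max_{T}\Big\{\frac{H_N}N+f(A,M)-U_N\Big\}.
\]
Let $\bar G_N(f,T)$ be its expectation when the signal is random.

\begin{lem}[From random to deterministic signals]\label{lem:transfer}
Assume Hypothesis~\ref{hyp:signal} and fix $f$. Uniformly in $T$, we have $|\E_WG_N-\bar G_N|\le N^{-c}$, and $|G_N-\bar G_N|\le N^{-c}$ with probability at least $1-e^{-N^{1/3}}$.
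\end{lem}

\begin{proof}
As a function of $\bx^0\in[-C,C]^N$, the quantity $\E_WG_N$ is permutation invariant and $\tilde O(1)$-Lipschitz for $\|\cdot\|$. It is therefore $\tilde O(1)$-Lipschitz in $\hat\mu_{\bx^0}$ for $\cW_2$, and \eqref{eq:dkw} gives the first claim. On $\cD_N$ we have $\Var(H_N/N)=S^2/(2N)=\tilde O(1/N)$. Gaussian concentration at distance $N^{-1/4}$ gives the second claim.
\end{proof}

The next lemma is a zero temperature form of Guerra's bound \cite{Gue}.

\begin{lem}[Interpolation on an orbit]\label{lem:guerra}
Let $\|\bv\|^2=s$. Then
\begin{equation}\label{eq:evalue}
\E\exp\max_{\cO(\bv)}H_N\le e^{NU_N(\bv)}.
\end{equation}
Moreover, for $\bm a\in\R^N$, $0\le m\le s$ and $\zeta>0$,
\begin{equation}\label{eq:1rsb}
\E\max_{\bx\in\cO(\bv)}\{H_N(\bx)+\bm a\cdot\bx\}\le\frac1\zeta\E\log\E'e^{\zeta h_\bv(\bm a+\sqrt m\bz+\sqrt{s-m}\bz')}-\frac{N\zeta}4(s^2-m^2),
\end{equation}
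where $\bz'$ is an independent copy of $\bz$ and $\E'$ integrates only $\bz'$.
\end{lem}

\begin{proof}
For $\beta\ge\zeta$ and $t\in[0,1]$, put
\begin{gather*}
X_t(\bx)=\sqrt tH_N(\bx)+\sqrt{1-t}\,\bx\cdot(\sqrt m\bz+\sqrt{s-m}\bz')+\bm a\cdot\bx,\\
L_t=\frac1\beta\log\sum_{\bx\in\cO(\bv)}e^{\beta X_t(\bx)},\qquad\phi(t)=\frac1\zeta\E\log\E'e^{\zeta L_t}.
\end{gather*}
Let $\gamma(\bx)\propto e^{\beta X_t(\bx)}$ be the Gibbs weights, and let $\tilde\E$ be $\E'$ tilted by $e^{\zeta L_t}$. With $R=\bx\cdot\bx'/N$ we have $\E H_N(\bx)H_N(\bx')=NR^2/2$. So the $t$-derivative of the covariance of $X_t$ is $\frac N2((R-s)^2-s^2)$. The part of it that does not come from $\bz'$ is $\frac N2((R-m)^2-m^2)$. Gaussian integration by parts, together with $R=s$ on the diagonal, gives
\begin{align*}
-\frac4N\phi'(t)=\zeta(s^2-m^2)&+(\beta-\zeta)\,\E\sum_{\bx,\bx'}(R-s)^2\,\tilde\E[\gamma(\bx)\gamma(\bx')]\\
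&+\zeta\,\E\sum_{\bx,\bx'}(R-m)^2\,\tilde\E[\gamma(\bx)]\,\tilde\E[\gamma(\bx')].
\end{align*}
Both sums are non-negative. Integrating in $t$ and letting $\beta\to\infty$ proves \eqref{eq:1rsb}.

For \eqref{eq:evalue}, take $m=0$, $\bm a=0$ and $\zeta=1$, and let $\E'$ integrate $W$ as well. The same formula holds without the last sum. It yields $\log\E e^{\max H_N}\le NK_N(\sqrt s\bv)-Ns^2/4$.
\end{proof}

Let $D=M-\mu A$ be the overlap with the centered signal. The function $\psi$ of the centered prior is $\psi_0(t)=\psi(t)-\mu^2t/2$. For $t>0$, $a\in\R$ and $b\ne0$, define
\[
\Phi(t)=\sup_{r\ge0}\Big\{\psi(r)-\frac{r^2}{4t^2}\Big\},\qquad\Psi(a,b)=\sup_{r\ge0}\Big\{\psi_0(r)-\frac{(r-a^2)^2}{4b^2}\Big\}.
\]

\begin{prop}[Upper bound]\label{prop:upper}
For fixed $t,a,b$ as above,
\begin{align}
\bar G_N\big(tM^2/2,\ \cD_N\big)&\le\Phi(t)+O(N^{-c}),\label{eq:up1}\\
\bar G_N\big(aAD+bD^2/2+A^4/4,\ \cD_N\big)&\le\Psi(a,b)+O(N^{-c}).\label{eq:up2}
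\end{align}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:U}, replacing $\cD_N$ by $\cN_N$ costs $\tilde O(N^{-1/4})$. For a symmetric matrix $X$ let
\[
\Xi(X)=\max_{\bx\in\cN_N}\Big\{\frac{\bx^\top X\bx}{2\sqrt N}-NU_N(\bx)\Big\}.
\]
By \eqref{eq:net} and \eqref{eq:evalue},
\begin{equation}\label{eq:null}
\log\E e^{\Xi(W)}\le\tilde O(N^{1/4}).
\end{equation}
Let $Y$ follow \eqref{eq:gauss} with the random signal $\sqrt t\bx^0$, whose potential has supremum $\Phi(t)$. The entropy inequality gives $\E\Xi(Y)\le\KL(Y\|W)+\log\E e^{\Xi(W)}$. By the chain rule and convexity, the diagonal adds $O(1)$ to the relative entropy. So \eqref{eq:up1} follows from Theorem~\ref{thm:known}(a).

For \eqref{eq:up2}, write $X=X^\circ+\omega(X)\mathbf 1\mathbf 1^\top/\sqrt N$ with $\omega(X)=N^{-3/2}\mathbf 1^\top X\mathbf 1$. Then $\omega(W)\sim N(0,2/N)$ is independent of $W^\circ$, and $\E e^{N\omega(W)A^2/2}=e^{NA^4/4}$. Set
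\[
\Xi^\circ(X^\circ)=\max_{\bx\in\cN_N}\Big\{\frac{\bx^\top X^\circ\bx}{2\sqrt N}+\frac{NA^4}4-NU_N(\bx)\Big\}.
\]
We have $e^{\Xi^\circ(W^\circ)}\le\E[e^{\Xi(W)}\mid W^\circ]$, so \eqref{eq:null} also holds for $\Xi^\circ(\pm W^\circ)$.

Suppose $b>0$, and let $Y$ follow \eqref{eq:gauss} with the random signal $\mu'+\sqrt b(x_i^0-\mu)$, where $\mu'=a/\sqrt b$. The potential of this prior has supremum
\[
\sup_r\{\mu'^2r/2+\psi_0(br)-r^2/4\}=\Psi(a,b)+\mu'^4/4 .
\]
Relative entropy with respect to a product measure is superadditive. Also $\KL(\omega(Y)\|\omega(W))\ge N(\E\omega(Y))^2/4\ge N\mu'^4/4$. Consequently
\[
\KL(Y^\circ\|W^\circ)\le N\Psi(a,b)+\tilde O(\sqrt N),
\]
and the entropy inequality gives $\E\Xi^\circ(\pm Y^\circ)\le N\Psi(a,b)+\tilde O(\sqrt N)$. Finally,
\[
\frac{\bx^\top Y^\circ\bx}{2N^{3/2}}=\frac{H_N(\bx)}N+aAD+\frac b2D^2+\frac{A^2}2\big(\mu'^2-\omega(Y)\big),
\]
and $\E|\omega(Y)-\mu'^2|=O(N^{-1/2})$. The sign $+$ proves \eqref{eq:up2} for $(a,b)$. Since $-W$ has the law of $W$ and $\Psi$ is even, the sign $-$ proves it for $(-a,-b)$.
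\end{proof}

\section{Lower bound}\label{sec:lower}

In this section the signal is random. We evaluate $\cF_N$ at a posterior mean. This vector serves only as a witness, so it may depend on $\pP_0$ and on side information.

\begin{prop}[Lower bound]\label{prop:lower}
Under Hypothesis~\ref{hyp:unique}, $\liminf_N\bar G_N(M^2/2,[-C,C]^N)\ge\varphi(q)$.
\end{prop}

If $q=0$ we take $\bx=0$, so assume $q>0$. For a posterior average $\langle\cdot\rangle$, let $\bx^1,\bx^2,\dots$ be independent samples, and let $R_{l,l'}=\bx^l\cdot\bx^{l'}/N$ for $l,l'\ge0$. By Bayes' rule, the sequence $\bx^0,\bx^1,\dots$ is exchangeable under $\E\langle\cdot\rangle$. This is the Nishimori property.

\subsection{Breaking the sign symmetry}
We use a variant of the pinning argument of \cite{Mon}. A \emph{hint} consists of a uniform index $j$ and a random sign with mean $x_j^0/(2C)$. Given $\bx^0$, hints are independent of each other and of $W$. Let $\langle\cdot\rangle_k$ be the posterior given $(Y_{ij})_{i<j}$ and $k$ hints.

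\begin{lem}\label{lem:pin}
There are integers $k_N=o(N)$ such that $\E\langle|R_{1,2}-q|\rangle_{k_N}\to0$.
\end{lem}

\begin{proof}
A hint at $j$ lowers the expected posterior variance of $x_i$ by at least $\Cov_k(x_i,x_j)^2/(4C^2)$, as linear regression on the sign shows. Average over $i$ and $j$, and sum over $k<K$. Variances are at most $C^2$, so some $k<K$ satisfies
\[
\frac1{N^2}\sum_{i,j}\E\Cov_k(x_i,x_j)^2\le\frac{4C^4}K .
\]
Let $\Sigma$ be this covariance matrix and $\bar\bx=\langle\bx\rangle_k$. Then
\[
\E\big\langle(R_{1,2}-\|\bar\bx\|^2)^2\big\rangle_k=N^{-2}\,\E\big(\|\Sigma\|_F^2+2\bar\bx^\top\Sigma\bar\bx\big)=O(K^{-1/2}).
\]
The likelihood of each sign lies in $[1/4,3/4]$, so $\langle\cdot\rangle_k$ has density at most $3^K$ with respect to $\langle\cdot\rangle_0$. By Theorem~\ref{thm:known}(c), if $K\to\infty$ slowly enough, then $R_{1,2}^2\to q^2$ under $\E\langle\cdot\rangle_k$. Since $\|\bar\bx\|^2\ge0$, it follows that $R_{1,2}\to q$.
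\end{proof}

From now on $\langle\cdot\rangle=\langle\cdot\rangle_{k_N}$ and $\bar\bx=\langle\bx\rangle\in[-C,C]^N$. By the lemma, $S(\bar\bx)\to q$ and $M(\bar\bx)\to q$ in probability.

\subsection{Cavity computation}
The next lemma follows the cavity interpolation of \cite{Tal}.

\begin{lem}\label{lem:cavity}
For every continuous $\Theta:[-C,C]\to\R$, we have $\E\frac1N\sum_i\Theta(\bar x_i)\to\E\Theta(\ell_q'(y_q))$.
\end{lem}

\begin{proof}
Let $\nu_t$ denote $\E\langle\cdot\rangle$ in the following model. The signal in the first row of $Y$ is multiplied by $\sqrt t$, and $\sqrt{(1-t)q}\,x_1^0+z$ is observed in addition. Put $\Delta_{l,l'}=x_1^lx_1^{l'}(R_{l,l'}-q)$. For a bounded function $f$ of $\bx^1,\dots,\bx^r$, Gaussian integration by parts gives
\[
\frac d{dt}\nu_t(f)=\sum_{0\le l<l'\le r}\nu_t(f\Delta_{l,l'})-r\sum_{l=0}^r\nu_t(f\Delta_{l,r+1})+\frac{r(r+1)}2\nu_t(f\Delta_{r+1,r+2})+O(1/N).
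\]
For $f=|R_{1,2}-q|$ the right side is at most $c\nu_t(f)+c/N$ in absolute value. Gronwall's inequality and Lemma~\ref{lem:pin} show that $\nu_t|R_{1,2}-q|\to0$ uniformly in $t$. By the Nishimori property, the same is true of every $R_{l,l'}$ with $l\ne l'$.

Now take $f=x_1^1\cdots x_1^r$. We obtain $\E\bar x_1^{\,r}=\nu_0(f)+o(1)$. At $t=0$ the first coordinate is observed only through the scalar channel, unless a hint falls on it, which has probability $o(1)$. Hence $\nu_0(f)\to\E\ell_q'(y_q)^r$. The coordinates are exchangeable, and polynomials are dense among continuous functions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The diagonal of $W$ is independent of $\bar\bx$. Integrating by parts in the other entries, and using $R_{1,1}\to\rho$, we find
\[
\frac1N\E H_N(\bar\bx)=\E\langle R_{1,1}R_{1,2}-R_{1,3}R_{2,3}\rangle+O(1/N)\longrightarrow q(\rho-q).
\]
By Lemma~\ref{lem:U}, $\E U_N(\bar\bx)=\E K_N(\sqrt q\bar\bx)-q^2/4+o(1)$.

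For small $\eps>0$ let $\Theta$ be the Legendre transform of $\ell_q(y)+\eps y^2$. It is finite and continuous. Young's inequality gives $h_{\bar\bx}(\by)\le\sum_i\Theta(\bar x_i)+\sum_i(\ell_q(y_i)+\eps y_i^2)$, and so
\[
K_N(\sqrt q\bar\bx)\le\frac1N\sum_i\Theta(\bar x_i)+\log\E e^{\eps y_q^2}.
\]
Since $\ell_q$ is convex, $\Theta(\ell_q'(y))\le y\ell_q'(y)-\ell_q(y)$. Moreover $\E y_q\ell_q'(y_q)=\E y_qx^0=q\rho$. Applying Lemma~\ref{lem:cavity} and letting $\eps\to0$, we get $\limsup\E K_N(\sqrt q\bar\bx)\le q\rho-\psi(q)$. Altogether
\[
\liminf_N\E\cF_N(\bar\bx)\ge q(\rho-q)+\frac{q^2}2+\frac{q^2}4-q\rho+\psi(q)=\varphi(q).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}

\subsection{Rigidity of optimal orbits}
We show that an orbit of squared norm $s\ge q$ can be optimal only if it is the orbit of a scalar Bayes estimator at signal-to-noise ratio $s$, and $s$ is itself a maximizer of $\varphi$.

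\begin{prop}[Rigidity]\label{prop:rigid}
Let $0<q\le s$. Let $\bx_N$ be deterministic vectors with $\|\bx_N\|^2=s$, defined along a subsequence, such that
\[
\liminf_N\bar G_N\big(qM,\cO(\bx_N)\big)\ge\psi(q)+q^2/4 .
\]
Then $\hat\mu_{\bx_N}$ converges in $\cW_2$ to the law of $\ell_s'(y_s)$, and $\varphi(s)=\varphi(q)$.
\end{prop}

\begin{proof}
We may assume that $\bx_N$ is sorted, and we write $h=h_{\bx_N}$. With $\by\sim\pi_q^{\otimes N}$, put
\[
\Gamma_N(\zeta,\bv)=\frac1{N\zeta}\E\log\E'e^{\zeta h_\bv(\by+\sqrt{s-q}\bz')}-K_N(\sqrt s\bv).
\]
Apply \eqref{eq:1rsb} conditionally on the signal, with $m=q$ and $\bm a=q\bx^0$. Together with the assumption, it gives for every $\zeta>0$
\begin{equation}\label{eq:key}
\liminf_N\Gamma_N(\zeta,\bx_N)\ge\psi(q)+\frac{\zeta-1}4(s^2-q^2).
\end{equation}

\emph{Step 1: a tilted Brownian motion.} Let $\bB$ be a standard Brownian motion in $\R^N$, and let $\nu$ be its law tilted by $e^{h(\bB_s)}$. Under $\nu$, the vector $\bB_q$ has density $e^{-NK_N(\sqrt s\bx_N)}\E'e^{h(\,\cdot\,+\sqrt{s-q}\bz')}$ with respect to $N(0,qI)$. So \eqref{eq:key} at $\zeta=1$ says that
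\begin{equation}\label{eq:KLsmall}
\KL\big(\pi_q^{\otimes N}\,\big\|\,\mathrm{Law}_\nu(\bB_q)\big)=N\big(\psi(q)-\Gamma_N(1,\bx_N)\big)=o(N).
\end{equation}
The tilt does not affect the Brownian bridge. Thus under $\nu$
\begin{equation}\label{eq:bridge}
\bB_q=\frac qs\bB_s+\tau\bm\xi,\qquad\tau^2=\frac{q(s-q)}s,
\end{equation}
where $\bm\xi$ is standard Gaussian and independent of $\bB_s$.

The sorted vector $\bB_s^\up$ has density proportional to $\exp(\bx_N\cdot\by-\by\cdot\by/(2s))$ on the convex cone $\cK=\{y_1\le\dots\le y_N\}$. A Gaussian measure conditioned on a convex set satisfies the Gaussian concentration inequality for Lipschitz functions \cite{Led}. Therefore $\cW_2(\hat\mu_{\bB_s},\pi_s)$ deviates from its mean by $\eps$ with $\nu$-probability at most $2e^{-cN\eps^2}$. The same is true of $Z=\cW_2(\hat\mu_{\bB_q},\pi_q)$, whose law does not change if $\bB_s$ is replaced by $\bB_s^\up$ in \eqref{eq:bridge}.

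Under $\pi_q^{\otimes N}$ the event $\{Z\le\eps\}$ has probability tending to one. By \eqref{eq:KLsmall} and the data processing inequality, its $\nu$-probability is $e^{-o(N)}$. Concentration then forces $\E_\nu Z\to0$.

We now deconvolve. By \eqref{eq:bridge} and the law of large numbers in $\bm\xi$, for each $\theta\in\R$ we have in $\nu$-probability
\[
\int e^{\mathrm i\theta y}d\hat\mu_{\bB_q}-e^{-\theta^2\tau^2/2}\int e^{\mathrm i\theta qy/s}d\hat\mu_{\bB_s}\to0,\qquad\|\bB_q\|^2-\frac{q^2}{s^2}\|\bB_s\|^2-\tau^2\to0 .
\]
Since $y_q$ has the law of $\frac qsy_s+\tau\xi$, the measures $\pi_q$ and $\pi_s$ satisfy these two relations exactly. So the characteristic function and the second moment of $\hat\mu_{\bB_s}$ converge in probability to those of $\pi_s$. Using concentration once more,
\begin{equation}\label{eq:Bs}
\E_\nu\cW_2(\hat\mu_{\bB_s},\pi_s)\to0 .
\end{equation}

\emph{Step 2: identifying the orbit.} Let $X_N$ and $Q$ be the quantile functions of $\hat\mu_{\bx_N}$ and $\pi_s$. For almost every $\by$, the gradient $\nabla h(\by)$ is $\bx_N$ arranged in the order of $\by$. For $u\in C_c^\infty(\R)$, integration by parts under $\nu$ gives
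\[
\E_\nu\frac1N\sum_ix_{N,i}\,u(B^\up_{s,i})=\E_\nu\int\Big(\frac ysu(y)-u'(y)\Big)d\hat\mu_{\bB_s}(y).
\]
By \eqref{eq:Bs}, the left side is $\int_0^1X_N\,u(Q)+o(1)$. The right side converges to
\[
\int\Big(\frac ysu-u'\Big)d\pi_s=\int u\,\ell_s'\,d\pi_s=\int_0^1\ell_s'(Q)\,u(Q).
\]
The functions $u(Q)$ are dense in $L^2[0,1]$, because $\pi_s$ has a positive density. Hence $X_N\to\ell_s'(Q)$ weakly in $L^2$. All these functions are monotone and the limit is continuous, so the convergence is also pointwise on $(0,1)$.

It remains to exclude a loss of mass in the tails. Let $\be$ be $\bx_N$ minus its coordinatewise projection on $[-C,C]$. Since $|\ell_s'|\le C$, the quantile function of $\hat\mu_\be$ tends to zero pointwise. It is bounded in $L^2$, so it also tends to zero weakly.

The vector $\be$ lies in $\cK$, and so $\cK+t\be\subset\cK$ for $t\ge0$. The integral of $\exp(\bx_N\cdot\by-\by\cdot\by/(2s))$ over $\cK+t\be$ is therefore largest at $t=0$. Differentiating there gives $\E_\nu\,\be\cdot(\bx_N-\bB_s^\up/s)\le0$. Consequently
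\[
\|\be\|^2\le\frac{\be\cdot\bx_N}N\le\frac1s\,\E_\nu\frac{\be\cdot\bB_s^\up}N\longrightarrow0,
\]
by \eqref{eq:Bs} and the weak convergence just noted. With dominated convergence for the projected part, this shows that $X_N\to\ell_s'(Q)$ in $L^2$. That is the first claim.

\emph{Step 3: varying the breaking parameter.} Choose sorted vectors $\by^*$ with $\hat\mu_{\by^*}\to\pi_s$ in $\cW_2$, and put $v_i=\ell_s'(y_i^*)$. Since $\ell_s'$ is increasing and Lipschitz, Step 2 gives $\|\bx_N-\bv\|\to0$. Both terms of $\Gamma_N(\zeta,\cdot)$ are convex, and bounded on bounded sets uniformly in $N$. They are thus uniformly Lipschitz on bounded sets, and \eqref{eq:key} holds with $\bv$ in place of $\bx_N$.

Let $\alpha=\E y_s\ell_s'(y_s)-\psi(s)$. Convexity gives $v_iy\le\ell_s(y)+v_iy_i^*-\ell_s(y_i^*)$ for all $y$. Hence, uniformly in $\by$,
\[
h_\bv(\by)\le\sum_i\ell_s(y_i)+N\alpha+o(N).
\]
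On the other hand, the Gibbs variational principle with trial measure $\pi_s^{\otimes N}$ gives $K_N(\sqrt s\bv)\ge\alpha-o(1)$. It follows that
\[
\psi(q)+\frac{\zeta-1}4(s^2-q^2)\le\Gamma(\zeta):=\frac1\zeta\E\log\E'e^{\zeta\ell_s(y_q+\sqrt{s-q}z')}\qquad\text{for all }\zeta>0 .
\]
From $\E'e^{\ell_s(y+\sqrt{s-q}z')}=e^{\ell_q(y)}$ we compute
\[
\Gamma(1)=\psi(q),\qquad\Gamma'(1)=\E\big[\ell_s(\sqrt sz)e^{\ell_s(\sqrt sz)}\big]-\psi(q)=\psi(s)-\psi(q).
\]
The two sides of the inequality agree at $\zeta=1$, so their derivatives agree there. This reads $\psi(s)-\psi(q)=(s^2-q^2)/4$, which is $\varphi(s)=\varphi(q)$.
\end{proof}

\subsection{Conclusion of the proof}
By \eqref{eq:net} and the Borel--Cantelli lemma, almost surely the estimate of Lemma~\ref{lem:transfer} holds eventually in each of the following cases:
\begin{itemize}
\item $f=tM^2/2$ with $t$ rational, and $T$ equal to $\cD_N$, $[-C,C]^N$, or $\{S\le r\}$ with $r\ge0$ rational;
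\item $f=qM$, simultaneously for all orbits $T$ in $\cN_N$.
\end{itemize}
We work on this event, and we assume that $\|Y\|_\op/\sqrt N$ is bounded. Part (i) follows from \eqref{eq:coercive}, \eqref{eq:up1} and Proposition~\ref{prop:lower}, since $\Phi(1)=\varphi(q)$.

For (ii), let $q>0$ and suppose $\cF_N(\bx_N)\to\varphi(q)$ along a subsequence. By \eqref{eq:coercive}, we may extract a further subsequence with $S(\bx_N)\to s<\infty$.

\emph{The overlap.} For rational $t>0$, the bound \eqref{eq:up1} gives
\[
\limsup_N\frac{t-1}2M(\bx_N)^2\le\Phi(t)-\Phi(1).
\]
By Hypothesis~\ref{hyp:unique}, $\Phi$ is differentiable at $1$ with $\Phi'(1)=q^2/2$. Letting $t\to1$ from both sides shows that $M(\bx_N)^2\to q^2$. As $\cF_N$ is even, we may assume $M(\bx_N)\to q$.

\emph{The norm is not too small.} Suppose $s<r<q$ with $r$ rational. Then $\bar G_N(M^2/2,\{S\le r\})\to\varphi(q)$ along a subsequence, which is a deterministic statement. Consider the model with a random signal, and let $\bx'$ be a measurable maximizer of $\cF_N$ on $\{S\le r\}$. By Lemma~\ref{lem:transfer}, almost surely $\cF_N(\bx')\to\varphi(q)$ along this subsequence. So $M(\bx')^2\to q^2$ by the previous step. By bounded convergence,
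\[
\limsup\E\cL(\bx')\le r^2-2q^2+\rho^2<\rho^2-q^2
\]
along the subsequence. This contradicts Lemma~\ref{lem:mmse}, and hence $s\ge q$.

\emph{The norm is not too large.} Round $\bx_N$ to $\cN_N$. At the rounded vector, $H_N/N+qM-U_N$ converges to $\varphi(q)+q^2/2=\psi(q)+q^2/4$. Its orbit $T_N$ therefore satisfies $\liminf\bar G_N(qM,T_N)\ge\psi(q)+q^2/4$. Rescaling the orbit to have squared norm exactly $s$ changes $\bar G_N$ by $o(1)$. Proposition~\ref{prop:rigid} then gives $\varphi(s)=\varphi(q)$, so $s=q$ by Hypothesis~\ref{hyp:unique}. It also gives the convergence of $\hat\mu_{\bx_N}$. This proves (ii).

\emph{The loss.} If $q>0$, then $\varphi(q)>0$, so $\hat\bx$ is eventually a maximizer and (ii) applies. If $q=0$, then \eqref{eq:up1} and Lemma~\ref{lem:transfer} give $\max\cF_N=O(N^{-c})$, so eventually $\hat\bx=0$. In both cases $\cL(\hat\bx)\to\rho^2-q^2$ almost surely. By \eqref{eq:coercive} we have $S(\hat\bx)\le2\|Y\|_\op/\sqrt N$, so the convergence also holds in mean.\qed

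\section{Proofs of Theorems~\ref{thm:rank} and~\ref{thm:unique}}\label{sec:rank}

\subsection{Unknown noise}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Since $M^2-\mu^2A^2=2\mu AD+D^2$, the function $\cG_N^\lambda$ of \eqref{eq:G} is the objective in \eqref{eq:up2} with $(a,b)=(\lambda\mu,\lambda)$. Put
\[
\Psi_*=\Psi(\mu,1)=\Psi(-\mu,-1)=\varphi(q)-\mu^4/4 .
\]
By \eqref{eq:up2} and Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:ends}
e_N(\pm1,\cQ_N)\le\Psi_*+O(N^{-c}).
\end{equation}
The function $e_N(\cdot,T)$ is convex and $\tilde O(1)$-Lipschitz. In view of \eqref{eq:lambda}, uniformly in $g\in\bS$,
\begin{equation}\label{eq:convex}
e_N(\lambda_g,T)\le\frac{1+\lambda_g}2e_N(1,T)+\frac{1-\lambda_g}2e_N(-1,T)+O(N^{-c}).
\end{equation}

Suppose first that $q=0$. Then $\mu=0$, because $\varphi'(0)=\mu^2/2$, and so $\Psi_*=0$. By \eqref{eq:ends}, \eqref{eq:convex} and Proposition~\ref{prop:univ}, we have $\max\cR_N=O(N^{-c})$ with probability at least $1-e^{-N^c}$. On this event $\tilde\bx=0$. As $\cL(\tilde\bx)=\tilde O(1)$ always holds, the theorem follows in this case.

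Now let $q>0$. Then $q=2\psi'(q)=\E\ell_q'(y_q)^2>\mu^2$, because $\pP_0$ is not a point mass. By Hypothesis~\ref{hyp:unique}, $\Psi_*>\varphi(\mu^2)-\mu^4/4=\psi_0(\mu^2)\ge0$. We will use the identity
\begin{equation}\label{eq:GF}
\cG_N^1=\cF_N+\frac{(A^2-\mu^2)^2}4-\frac{\mu^4}4 .
\end{equation}
On $[-C,C]^N$ we have $|\cG_N^\lambda-\cG_N^1|\le c|\lambda-1|$. So \eqref{eq:GF}, \eqref{eq:lambda}, Lemma~\ref{lem:transfer} and Proposition~\ref{prop:lower} imply
\begin{equation}\label{eq:lowrank}
\liminf_N\max_{g\in\bS}e_N(\lambda_g,\cQ_N)\ge\Psi_* .
\end{equation}

For $\delta\in(0,1)$ let $T_\delta=\{\bx\in\cQ_N:|S-q|+||M|-q|\ge\delta\}$. We claim that
\begin{equation}\label{eq:gap}
\limsup_Ne_N(-1,\cQ_N)<\Psi_*,\qquad\limsup_Ne_N(1,T_\delta)<\Psi_* .
\end{equation}
Suppose one of these fails, and let $\lambda=\pm1$ be the corresponding sign. By Gaussian concentration, there are almost surely points $\bx_N$ in the corresponding set with $\cG_N^\lambda(\bx_N)\to\Psi_*$ along a subsequence. Apply \eqref{eq:up2} and Lemma~\ref{lem:transfer} at $(\lambda\mu+\eps,\lambda+\eps')$, for small rational $\eps$ and $\eps'$. At the points $\bx_N$ we get
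\[
\limsup_N\Big(\eps AD+\frac{\eps'}2D^2\Big)\le\Psi(\lambda\mu+\eps,\lambda+\eps')-\Psi(\lambda\mu,\lambda).
\]
The supremum defining $\Psi(\lambda\mu,\lambda)$ is attained only at $r=q$, so $\Psi$ is differentiable at this point. Letting $\eps$ and $\eps'$ tend to zero separately, from both sides, we obtain
\[
AD\to\lambda\mu(q-\mu^2),\qquad D^2\to\lambda(q-\mu^2)^2 .
\]
For $\lambda=-1$ the second limit is negative, which is impossible. For $\lambda=1$ the two limits give $A^2\to\mu^2$. Then $\cF_N(\bx_N)\to\varphi(q)$ by \eqref{eq:GF}, and Theorem~\ref{thm:gauss}(ii) contradicts $\bx_N\in T_\delta$. This proves \eqref{eq:gap}.

Combining \eqref{eq:ends}, \eqref{eq:convex} and \eqref{eq:gap}, we find
\[
\limsup_N\max_{g\in\bS}e_N(\lambda_g,T_\delta)<\Psi_*,\qquad\limsup_N\max_{g:\,\lambda_g\le1-\delta}e_N(\lambda_g,\cQ_N)<\Psi_* .
\]
Compare these bounds with \eqref{eq:lowrank}, and apply Proposition~\ref{prop:univ} to $\cQ_N$ and $T_\delta$. With probability at least $1-2e^{-N^c}$, the maximum of $\cR_N$ exceeds $\Psi_*/2$, the vector $\tilde\bx$ lies outside $T_\delta$, and $\lambda_{\tilde g}>1-\delta$. The claims on $S$, $M$ and $\cL$ follow from the Borel--Cantelli lemma and $\cL(\tilde\bx)=\tilde O(1)$.

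Finally, $\int(\tilde g-\dot p)^2=2-2\lambda_{\tilde g}+o(1)\to0$ by \eqref{eq:g}. Moving the points $u_k$ to $k/d$ changes $\tilde g$ by $\tilde O(N^{-1/4})$ in $L^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
The risks converge along every sequence of signals satisfying Hypothesis~\ref{hyp:signal}. They therefore converge uniformly over the signals with $\cW_2(\hat\mu_{\bx^0},\pP_0)\le N^{-1/5}$. They are $\tilde O(1)$ for all signals in $[-C,C]^N$. By \eqref{eq:dkw}, the risk under the random signal tends to $\rho^2-q^2$. This risk is the sum of $\mathrm{MMSE}_N$ and the quantity in the corollary, so Lemma~\ref{lem:mmse} finishes the proof.
\end{proof}

\subsection{Necessity of the penalty}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
For $t\in[0,1]$ let $\bx^V_t$ be the estimator computed from the signal $\sqrt t\bx^0$ and the same noise $W$. It attains the maximum
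\[
a_N(t)=\max\big\{H_N/N+tM^2/2-V_N\big\}.
\]
The function $a_N$ is convex, and $M(\bx_t^V)^2/2$ is a subgradient at $t$.

Fix $t$ such that the law of $\sqrt tx^0$ satisfies Hypothesis~\ref{hyp:unique}, with maximizer $q_t$, and such that $V$ is optimal for it. Almost every $t$ qualifies, and so does $t=1$. As in the proof of Corollary~\ref{cor:bayes}, the matrix $\bx_t^V(\bx_t^V)^\top$ is asymptotic to the posterior mean. It is therefore asymptotic to $\hat\bx\hat\bx^\top$ computed from the same data. It follows that $M(\bx_t^V)^2/2\to q_t^2/(2t)=\Phi'(t)$ in $L^1$. These subgradients are dominated by the one at $t=1$, and $\Phi(0+)=0$. Integrating in $t$ gives
\[
a_N(1)-a_N(0)\to\varphi(q)\quad\text{in }L^1 .
\]
The growth condition on $V_N$ bounds $\E S(\bx_0^V)^2$. The Gaussian Poincar\'e inequality then gives $\Var a_N(0)=O(1/N)$, so $a_N(0)-v_N\to0$ in probability.

At $t=1$, the closeness of the two rank-one matrices gives $\min_\pm\|\bx^V\pm\hat\bx\|\to0$ in probability. Hence $\cF_N(\bx^V)\to\varphi(q)$, by Theorem~\ref{thm:gauss}(i) and the Lipschitz property of $\cF_N$. The theorem follows from the identity $U_N(\bx^V)-V_N(\bx^V)=a_N(1)-\cF_N(\bx^V)$.
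\end{proof}

\end{document}
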